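# Worst-case limits of precision control in design optimization with differential equation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the unconstrained minimization of a nonconvex cost function that is defined through an ordinary differential equation. The right-hand side has a bounded Jacobian that is Hölder continuous with exponent $\nu\in(0,1]$. The initial cost gap is bounded, as is the initial rate of change of the state on a level set. We determine how many evaluations of the right-hand side and its Jacobian are needed, in the worst case over all dimensions, to find a design whose gradient has norm at most $\tau$. The solver and the optimizer may be interleaved in any way.

Deterministic algorithms need $\Theta(\tau^{-1-2/\nu})$ evaluations. A fixed precision method attains this bound, so deterministic precision control improves the worst case by at most a constant factor. For $\nu\ne1/2$, randomized algorithms need $\Theta(\tau^{-1-2/\kappa})$ evaluations, where $\kappa=\min\{\nu+1/2,\ \nu(\nu+3/2)\}$. At $\nu=1/2$ our bounds differ by a factor $\log^2(1/\tau)$. For a Lipschitz Jacobian, the two exponents are $3$ and $7/3$. For $\nu=1/3$, which is the smoothness of the natural convection law, they are $7$ and $47/11$. The lower bounds use $O(\log^2(1/\tau))$ design parameters.

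*Keywords:* Optimization; Precision control; Lower bounds; Randomized algorithms

## 1. Introduction

In building design optimization, each value of the cost function requires a simulation, and each simulation requires many evaluations of the model equations. Wetter and Polak [15] reduce this work by letting a pattern search algorithm tighten the solver tolerance as it proceeds. They prove convergence to stationary points and observe savings of up to a factor of four. They assume that the model has a Lipschitz Jacobian. This excludes the common convection law $c\,\Theta|\Theta|^{1/3}$, whose derivative is only Hölder continuous with exponent $1/3$, and their simulation program therefore uses smoothed equations.

In this paper, we ask how far the work can be reduced by any method, with or without such smoothing. A method may adapt tolerances and meshes, use adjoints, abandon a simulation, or reuse earlier ones. We count only its evaluations of the model equations. For the unconstrained problems of Assumption 3.1, the number needed to reach gradient norm $\tau$, in the worst case over all dimensions, is of the following order.

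| Jacobian of the model | Deterministic | Randomized |
|---|---|---|
| Lipschitz, as in [15] | $\tau^{-3}$ | $\tau^{-7/3}$ |
| Hölder with exponent $1/3$ | $\tau^{-7}$ | $\tau^{-47/11}$ |

The two halves of the problem are understood separately. For a right-hand side with $\nu$-Hölder Jacobian, $N$ evaluations determine one trajectory with optimal error $N^{-1-\nu}$, or $N^{-3/2-\nu}$ with randomization [8,9]. The approximation of a whole parametric family of trajectories is studied in [5]. If exact gradients of the cost are available, then the optimal number of them is of order $\tau^{-2}$ for $\nu=1$ [4], and $\tau^{-1-1/\nu}$ in general, already in a sufficiently large fixed dimension [16]. Precision schedules for given methods are optimized in [13,14], and [11] proves a lower bound for convex problems with priced accuracy. These three works treat the simulation as a closed box. We know of no earlier matching bounds for the combined problem.

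The closest results concern sums of $N$ smooth functions. There, recursive variance reduction [6,10] needs $O(N+\sqrt N\tau^{-2})$ evaluations. Peng, Tang and Jia [12] prove a matching lower bound by hiding each descent direction in an average of noisy vectors. We use their idea, with time intervals in place of summands. Indeed, $\tau^{-7/3}$ is the finite-sum rate at $N=\tau^{-2/3}$. We also use the gated chains and radial clipping of [1,4] and the bump functions of [3]. A recursive construction for Hölder gradients, different from ours, appears in [16]. Our algorithm uses the control variates of [8,9], a binary tree of differences as in [2], and the sample allocation of [7].

For $\nu<1/2$, a further effect determines the answer. One part of the model can accumulate a small state to which another part responds sharply. That state must then be computed more accurately than the gradient itself. This gives the exponent $47/11$, whereas a plain time integral with the same smoothness can be optimized with exponent $4$ (Remark 6.5).

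## 2. Nomenclature

### 2.1. Conventions

(1) Norms are Euclidean norms or the induced operator norms. We set $[\phi]_\nu\triangleq\sup_{u\ne u'}\|\phi(u)-\phi(u')\|/\|u-u'\|^\nu$.

(2) The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\nu$ and on the constant $K$ of Assumption 3.1, and never on a dimension.

(3) For a random vector $Y$, we set $|Y|_2\triangleq(\mathbb E\|Y\|^2)^{1/2}$.

(4) A smooth function $\phi$ has *size $A$ at scale $\ell$* if $\|D^i\phi\|\le CA\ell^{-i}$ everywhere for $i=0,1,2$. Then $[D\phi]_\nu\le CA\ell^{-1-\nu}$. A product of two such functions has the product of their sizes, at the smaller scale.

## 3. Minimization problem

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\qquad f(x)\triangleq F(z(x,1)),\tag{1}$$

where $z(x,t)\in\mathbb R^m$ solves

$$\dot z(x,t)=h(x,z(x,t)),\quad t\in[0,1],\qquad z(x,0)=0.\tag{2}$$

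This is the form to which [15] reduces its differential algebraic system. Since (2) is itself such a system, our lower bounds apply to the problem of [15]. In our upper bounds, solving any algebraic equations counts as part of evaluating $h$. We fix $\nu\in(0,1]$ and $K\ge2$.

**Assumption 3.1.**

(1) *The functions $h$ and $F$ are continuously differentiable, and*

$$\sup\|Dh\|,\quad [Dh]_\nu,\quad \sup\|\nabla F\|,\quad [\nabla F]_\nu\ \le K.\tag{3}$$

(2) $f(0)-\inf f\le K$.

(3) *$\|h(x,0)\|\le K$ whenever $f(x)\le f(0)+1$.*

For $\nu=1$, the condition on $h$ in item (1) is that of Assumption 3.2 in [15], up to the value of $K$. Items (2) and (3) are quantitative substitutes for compact level sets.

**Definition 3.2 (Work).** *An algorithm knows $n,m,\nu,K,\tau$ and $F$. In one evaluation, it selects a point $(x,z)$ as a measurable function of the earlier answers and, if it is randomized, of a random seed. It then receives $h(x,z)$ and $Dh(x,z)$. All other computation is free. It succeeds if it returns an $x$ with $\|\nabla f(x)\|\le\tau$.*

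*We denote by $\mathcal W_{\rm det}(\tau)$ the least number of evaluations with which a deterministic algorithm succeeds on all problems that satisfy Assumption 3.1, in all dimensions. We define $\mathcal W_{\rm ran}(\tau)$ likewise for randomized algorithms that succeed on each problem with probability at least $1/2$.*

Let

$$\kappa\triangleq\min\{\nu+\tfrac12,\ \nu(\nu+\tfrac32)\}.\tag{4}$$

The second term is the smaller one exactly when $\nu<1/2$. We will prove the following theorem.

**Theorem 3.3.** *For all sufficiently small $\tau>0$,*

$$c\,\tau^{-1-2/\nu}\le\mathcal W_{\rm det}(\tau)\le C\,\tau^{-1-2/\nu},$$

$$c\,\tau^{-1-2/\kappa}\le\mathcal W_{\rm ran}(\tau)\le C\,\tau^{-1-2/\kappa}\Lambda(\tau),$$

*where $\Lambda(\tau)=1$ if $\nu\ne1/2$, and $\Lambda(\tau)=\log^2(1/\tau)$ if $\nu=1/2$.*

The upper bounds are Theorems 6.1 and 6.4. The lower bounds are Theorem 7.6.

## 4. Computation of approximate solutions

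### 4.1. State, adjoint and gradient

The adjoint $p$ and the gradient are given by

$$p(x,t)=\nabla F(z(x,1))+\int_t^1h_z(x,z(x,s))^Tp(x,s)\,ds,\tag{5a}$$

$$\nabla f(x)=\int_0^1h_x(x,z(x,s))^Tp(x,s)\,ds.\tag{5b}$$

Gronwall's inequality and (3) give $\|p\|\le Ke^K$ and

$$\|z(x,t)-z(x',t)\|\le C\|x-x'\|,\qquad [p(\cdot,t)]_\nu\le C,\qquad[\nabla f]_\nu\le C.\tag{6}$$

For an integer $N\ge1$, let $\lambda\triangleq1/N$ and $\mathbf I_i\triangleq[i\lambda,(i+1)\lambda)$ for $0\le i<N$, with the last interval closed.

**Proposition 4.1.** *Suppose that (3) holds and that $\|h(\bar x,0)\|\le K$. Let $\bar z_0=0$ and $\bar z_{i+1}=\bar z_i+\lambda h(\bar x,\bar z_i)$. Then, for a constant $C_0$,*

$$\|z(x,t)-\bar z_i\|\le C_0\lambda\qquad\text{for }t\in\mathbf I_i,\ \|x-\bar x\|\le\lambda.\tag{7}$$

*The same $N$ evaluations determine $p(\bar x,\cdot)$ and $\nabla f(\bar x)$ with error at most $C\lambda^\nu$.*

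**Proof.** Since $\ddot z=h_z\dot z$, both $\dot z(\bar x,\cdot)$ and $\ddot z(\bar x,\cdot)$ are bounded by $C$. Euler's method therefore has error at most $C\lambda$, and (7) follows from (6). In (5), replace $z(\bar x,s)$ by $\bar z_i$ for $s\in\mathbf I_i$. This changes the coefficients and the terminal value by at most $C\lambda^\nu$. Gronwall's inequality gives the last claim. □

### 4.2. A piecewise affine model

With $u=(x,z)$ and $\bar u_i=(\bar x,\bar z_i)$, we define

$$\hat h(t,u)\triangleq h(\bar u_i)+Dh(\bar u_i)(u-\bar u_i),\qquad t\in\mathbf I_i.$$

This model can be used without further evaluations. On the convex set $\|x-\bar x\|\le\lambda$, $\|z-\bar z_i\|\le C_0\lambda$, we have

$$\|h-\hat h\|\le C\lambda^{1+\nu},\qquad\|D_u(h-\hat h)\|\le C\lambda^\nu,\qquad[D_u(h-\hat h)]_\nu\le K.\tag{8}$$

## 5. Optimization algorithm

Given a step length $\eta$ and an estimate $g_k$ of $\nabla f(x_k)$, we set

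$$x_{k+1}=x_k-\eta\,g_k/\|g_k\|,\tag{9}$$

with $x_{k+1}=x_k$ if $g_k=0$. By (6),

$$f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|g_k-\nabla f(x_k)\|+C\eta^{1+\nu}.\tag{10}$$

The fixed precision algorithm takes $\eta=\lambda$ and obtains every $g_k$ from Proposition 4.1.

The randomized algorithm takes $\eta=2^{-L}\lambda$ and integrates (2) only once in every *epoch* of $2^L$ iterations. It carries approximations $z_k(\cdot)$ and $p_k(\cdot)$ from one iteration to the next and corrects them by one Picard step. Let

$$G_k(t)\triangleq\big(h,\ h_x^Tp_k(t),\ h_z^Tp_k(t)\big),$$

where $h$ and its derivatives are taken at $u_k(t)\triangleq(x_k,z_k(t))$. Define $\hat G_k$ in the same way from $\hat h$, and let $R_k\triangleq G_k-\hat G_k$. One value of $R_k$ costs one evaluation.

**Algorithm 5.1.**

**Data.** Positive integers $N$, $L$, $b_0,\dots,b_{L-1}$, and a positive multiple $M$ of $2^L$.

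**Step 0.** Set $k=0$ and $x_0=0$. Obtain $z_0(\cdot)$ and $p_0(\cdot)$ from Proposition 4.1 with $1/\eta$ time steps.

**Step 1 (New epoch).** If $2^L$ does not divide $k$, go to Step 2. Otherwise set $\bar x=x_k$. If $\|h(\bar x,0)\|>K$, abort. Else compute the $\bar z_i$ and $\hat h$ with $N$ time steps.

**Step 2 (Projection).** For all $i$ and $t\in\mathbf I_i$, project $z_k(t)$ onto the ball of radius $C_0\lambda$ about $\bar z_i$, and $p_k(t)$ onto the ball of radius $Ke^K$ about $0$.

**Step 3 (Sampling).** Let $s_1,s_2,\dots$ be new independent uniform points in $[0,1]$. If $2^L$ divides $k$, set

$$S_k(t)=\frac1N\sum_{i=1}^N\mathbf 1_{\{s_i\le t\}}R_k(s_i).$$

Otherwise, let $2^j$ be the largest power of two that divides $k$, let $k^-=k-2^j$, and set

$$S_k(t)=S_{k^-}(t)+\frac1{b_j}\sum_{i=1}^{b_j}\mathbf 1_{\{s_i\le t\}}\big(R_k(s_i)-R_{k^-}(s_i)\big).$$

**Step 4 (Update).** Let $(Y^h,Y^x,Y^z)(t)=\int_0^t\hat G_k(s)\,ds+S_k(t)$. Set

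$$z_{k+1}(t)=Y^h(t),\qquad p_{k+1}(t)=\nabla F(z_k(1))+Y^z(1)-Y^z(t),\qquad g_k=Y^x(1),$$

and compute $x_{k+1}$ from (9).

**Step 5.** Increase $k$ by one. If $k<M$, go to Step 1. Otherwise return one of $x_0,\dots,x_{M-1}$, chosen uniformly at random.

We use the batch sizes

$$b_j\triangleq\lceil C_3\Sigma\,(2^j\beta_j)^{1/2}\rceil,\qquad\beta_j\triangleq\lambda^{2\nu}4^j+4^{\nu j},\qquad\Sigma\triangleq\sum_{j=0}^{L-1}(2^{-j}\beta_j)^{1/2},\tag{11}$$

where $C_3$ is chosen below. They satisfy $\sum_j\beta_j/b_j\le1/C_3$.

## 6. Upper bounds

Throughout this section, Assumption 3.1 holds and $\tau$ is sufficiently small.

### 6.1. Fixed precision

**Theorem 6.1.** *With a suitable $N$, the fixed precision algorithm succeeds after at most $C\tau^{-1-2/\nu}$ evaluations.*

**Proof.** Choose $N$ of order $\tau^{-1/\nu}$ so that $\|g_k-\nabla f(x_k)\|\le\tau/16$ and the last term of (10) is at most $\eta\tau/16$. Start at $0$ and stop when $\|g_k\|\le\tau/2$. By (10), every earlier step reduces $f$ by at least $\eta\tau/4$. Hence Proposition 4.1 applies at all iterates, and there are at most $CN/\tau$ iterations, each with $N$ evaluations. □

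Pattern search attains the same exponent without derivatives.

**Proposition 6.2.** *Coordinate search with a fixed mesh, a fixed precision and a sufficient decrease test succeeds using at most $Cn^{3/2+1/\nu}\tau^{-1-2/\nu}$ values of $h$.*

**Proof.** If $\|h(x,0)\|\le2K$, then $\ddot z(x,\cdot)$ is bounded and $\nu$-Hölder, with constant $C$. The explicit midpoint rule with $N$ steps then has local error at most $C\lambda^{2+\nu}$. It gives an approximation $f^*$ with $|f^*(x)-f(x)|\le\epsilon$, where $\epsilon\triangleq C\lambda^{1+\nu}$.

Start at $0$. Move by $\pm\lambda$ along a coordinate as long as some such move reduces $f^*$ by more than $3\epsilon$. Every move reduces $f$ by more than $\epsilon$. Thus all trial points satisfy $\|h(x,0)\|\le2K$, and there are at most $K/\epsilon$ moves. At the last iterate, (6) shows that each partial derivative has modulus at most $C\lambda^\nu$. The work is at most $CnN^{2+\nu}$, and we take $N=\lceil(C\sqrt n/\tau)^{1/\nu}\rceil$. □

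### 6.2. Randomized sampling

**Proposition 6.3.** *Suppose that $\lambda^\kappa\le\eta^\nu$ and that $C_3$ is a sufficiently large constant. Define all errors to be zero after an abort. Then $|g_k-\nabla f(x_k)|_2\le C\eta^\nu$ for all $k$.*

**Proof.** By (4),

$$\lambda^{2\nu+3}\le\eta^2,\qquad\lambda^{2\nu+1}\le\eta^{2\nu}.\tag{12}$$

We show by induction on $k$ that, for suitable constants $C_1,C_2$ and all $t$,

$$|z_k(t)-z(x_k,t)|_2\le C_1\eta e^{Kt},\qquad|p_k(t)-p(x_k,t)|_2\le C_2\eta^\nu e^{K(1-t)}.\tag{13}$$

For $k=0$ this is Proposition 4.1. Within an epoch, $\|x_k-\bar x\|\le\lambda$. By (7), the balls in Step 2 contain the exact values, so the projections do not increase the errors. After Step 2, the bounds (8) hold at $u_k(t)$.

Suppose that (13) holds up to index $k$. Let $C'$ denote constants that may also depend on $C_1$ and $C_2$. Consider an index $i\le k$ of the current epoch with $i-i^-=2^j$. By (6) and (13),

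$$|u_i(s)-u_{i^-}(s)|_2\le C'2^j\eta,\qquad|p_i(s)-p_{i^-}(s)|_2\le C'(2^j\eta)^\nu.$$

By (8) and Jensen's inequality, the first component of $R_i(s)-R_{i^-}(s)$ has root mean square at most $C'\lambda^\nu2^j\eta$. The other two have root mean square at most $C'(2^j\eta)^\nu$.

Let $e_k(t)\triangleq S_k(t)-\int_0^tR_k$, with components $e_k^h,e_k^x,e_k^z$. It is the sum of the sampling errors made at $k,k^-,(k^-)^-,\dots$, down to the start of the epoch. Each $j$ occurs at most once in this list. Each sampling error has mean zero given the past, which includes the decision to abort, so the errors are orthogonal. Hence

$$|e^h_k(t)|_2^2\le C\lambda^{2\nu+3}+C'\eta^2\sum_j\lambda^{2\nu}4^j/b_j,\tag{14a}$$

$$|e^x_k(t)|_2^2+|e^z_k(t)|_2^2\le C\lambda^{2\nu+1}+C'\eta^{2\nu}\sum_j4^{\nu j}/b_j.\tag{14b}$$

If $C_3\ge C'$, then (11) and (12) bound the right-hand sides by $C\eta^2$ and $C\eta^{2\nu}$, with $C$ independent of $C_1$ and $C_2$.

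In Step 4 we have $(Y^h,Y^x,Y^z)(t)=\int_0^tG_k+e_k(t)$. We subtract the integral form of (2), and (5a), at $x_k$, and use (6) to pass to $x_{k+1}$. This gives

$$|z_{k+1}(t)-z(x_{k+1},t)|_2\le C_1\eta(e^{Kt}-1)+C\eta,$$

$$|p_{k+1}(t)-p(x_{k+1},t)|_2\le C_2\eta^\nu(e^{K(1-t)}-1)+C(1+C_1^\nu)\eta^\nu.$$

Choosing first $C_1$, then $C_2$, and then $C_3$ completes the induction. The claim follows from (5b), (13) and (14b). □

**Theorem 6.4.** *With suitable data, Algorithm 5.1 succeeds with probability at least $1/2$ and uses at most $C\tau^{-1-2/\kappa}\Lambda(\tau)$ evaluations.*

**Proof.** Let $N=\lceil(C_4/\tau)^{1/\kappa}\rceil$, and let $L$ be the largest integer with $\eta^\nu\ge\lambda^\kappa$. Since $\kappa>\nu$, we have $L\ge1$. Also $\eta^\nu\le2\tau/C_4$.

Let $Z$ be the sum of the last two terms of (10) over all executed iterations. By Proposition 6.3, $\mathbb EZ\le CM\eta^{1+\nu}$. Since $2^L\eta^{1+\nu}=\lambda\eta^\nu$ tends to zero, we can choose $M$ of order $\eta^{-1-\nu}$ so that $\mathbb EZ\le1/4$.

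With probability at least $3/4$, we have $Z\le1$. In that case, (10) gives $f(x_k)\le f(0)+1$ for all $k$, so there is no abort. Moreover,

$$\frac1M\sum_{k<M}\|\nabla f(x_k)\|\le\frac{K+1}{M\eta}\le C\eta^\nu\le\frac\tau4$$

if $C_4$ is large. The probability of success is thus at least $9/16$.

An epoch uses at most

$$2N+\sum_j2^{L-j}b_j\le2N+C2^L\Sigma^2\le2N+C\lambda^{2\nu}4^L+C2^L\Big(\sum_{j<L}2^{(\nu-1/2)j}\Big)^2$$

evaluations. Since $2^L=\lambda/\eta$, (12) gives $\lambda^{2\nu}4^L\le N$ and $4^{\nu L}\le N$. For $\nu>1/2$, the last term is at most $C4^{\nu L}\le CN$. For $\nu\le1/2$, we have $2^L\le N^{\nu+1/2}\le N$, and the last term is at most $CN\Lambda(\tau)$.

There are $M2^{-L}\le CN^{1+\kappa}$ epochs, which together use at most $CN^{2+\kappa}\Lambda(\tau)$ evaluations. Step 0 adds $1/\eta\le CM$, which does not change the order. □

**Remark 6.5.** Suppose that $z=(\theta,E)$, $\dot\theta=1$, $F=E$, and $\dot E$ does not depend on $E$. Then $f$ is a plain time integral. No state or adjoint has to be tracked, and only (14b) is needed. We may then take $\beta_j=4^{\nu j}$ and $\eta^\nu$ of order $\lambda^{\nu+1/2}$. For $\nu<1/2$, this gives $\Sigma\le C$ and $N\le C2^L$, so the work is $O(M)=O(\tau^{-1-1/\nu})$. The larger lower bound proved below therefore requires a state that feeds back into the model.

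## 7. Lower bounds

We first construct a function that behaves like a binary counter. To reach a small gradient, an algorithm must find a hidden direction at every node of a tree, one after another. We then conceal the direction of each leaf in $N$ time intervals of a differential equation.

### 7.1. A cost function with hidden directions

Fix $\gamma\in(1/(1+\nu),1)$, depending only on $\nu$, and let $\delta\triangleq1/32$. For $i=1,2,3$, fix a nondecreasing $C^\infty$ function $\chi_i$ that equals $0$ on $(-\infty,i\delta]$ and $1$ on $[(i+1)\delta,\infty)$.

The construction has integer parameters $N,d\ge1$ and $I,J\ge0$. In this section,

$$\lambda\triangleq1/N,\qquad\eta\triangleq2^{-I}\lambda,\qquad T\triangleq2^J.$$

**The tree.** The levels are $j=-I,\dots,J$, with the root at level $J$ and the $T$ leaves at level $-I$. A node at a level $j\ge1$ has a left and a right child. A node at a level $-I<j\le0$ has one child. Only children and the root count as left nodes. Level $j$ has the scale

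$$\ell_j\triangleq\lambda2^j\quad(j\le0),\qquad\ell_j\triangleq\lambda2^{\gamma j}\quad(j\ge0).$$

It also has a height, defined by $H_{-I}\triangleq8\eta$ and $H_j\triangleq n_j(H_{j-1}+4\ell_{j-1})+8\ell_j$, where $n_j$ is the number of children of a node at level $j$. Since $\gamma<1$, summing geometric series gives $H_j\le C\lambda2^j$. We write $\ell_w$ and $H_w$ for the values at the level of a node $w$.

**The design parameter.** The vector $x$ has two blocks in $\mathbb R^d$ for each level, so $n=2d(I+J+1)$. All left nodes of a level share one block, and all right nodes share the other. We write $x_w$ for the block of $w$.

Each node has a direction $v_w\in\mathbb R^d$ with $1\le\|v_w\|\le2$. We set

$$\rho(y)\triangleq\frac y{\sqrt{1+\|y\|^2}},\qquad r_w(x)\triangleq\rho(x_w/\ell_w),\qquad a_w(x)\triangleq\langle v_w,r_w(x)\rangle\in[-2,2].$$

The map $\rho$ and its first two derivatives are bounded independently of $d$.

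**The recursion.** Each leaf has a parameter $\omega_w\in[0,2]$. Starting from the leaves, we define

$$V_w\triangleq(1-\chi_2(a_w))\big[U_w+\ell_w(a_w+2)P_w\big]+\chi_2(a_w)H_w+\ell_w(a_w+2)\chi_1(a_w),\tag{15}$$

where

- $U_w=0$ and $P_w=\omega_w$ if $w$ is a leaf;
- $U_w=V_u$ and $P_w=\chi_3(a_u)$ if $w$ has the single child $u$;
- $U_w=V_u+\chi_3(a_u)V_{u'}$ and $P_w=\chi_3(a_u)\chi_3(a_{u'})$ if $w$ has the left child $u$ and the right child $u'$.

Thus a slope in $a_w$ appears when the children of $w$ are finished. As $a_w$ grows, $\chi_1$ makes this slope independent of the children, $\chi_2$ replaces their contribution by a constant, and $\chi_3$ activates the next node.

By induction, the bracket in (15) lies in $[0,H_w]$, and $0\le V_w\le H_w+4\ell_w$. Let $V\triangleq V_{\rm root}$, so that $0\le V\le C\lambda T$.

**The weights.** Let $W_{\rm root}\triangleq1$ and $Q_w\triangleq W_w(1-\chi_2(a_w))$. For the children of $w$, let $W_u\triangleq Q_w$ and $W_{u'}\triangleq Q_w\chi_3(a_u)$. The weights lie in $[0,1]$ and do not increase down the tree. Since $W_w$ is the coefficient of $V_w$ in $V$,

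$$V=\sum_wW_wB_w,\qquad B_w\triangleq\chi_2(a_w)H_w+\ell_w(a_w+2)\big[\chi_1(a_w)+(1-\chi_2(a_w))P_w\big].\tag{16}$$

Finally, let $\Pi(x)$ be the sum of $\sqrt{\ell^2+\|y\|^2}-\ell$ over all blocks $y$ of $x$, where $\ell$ is the scale of the block. We define $\Phi(x,\omega)\triangleq\Pi(x)-V$. By (16),

$$\Phi(x,\omega)=\Phi(x,0)-\eta\sum_{w\text{ leaf}}\omega_wQ_w(x)\,(a_w(x)+2).\tag{17}$$

**Proposition 7.1.** *Regard the $a_w\in[-2,2]$ as independent variables.*

(1) *At each level, at most one node has $Q_w\ne0$. Among the nodes that share a block, at most one has $W_w\ne0$.*

(2) *If $W_w=0$, then $\partial V/\partial a_w=0$. In all cases,*

$$\partial V/\partial a_w\ge W_w\ell_w\big[\chi_1(a_w)+(1-\chi_2(a_w))P_w\big].$$

**Proof.** Two distinct nodes at one level lie in the subtrees of some left child $u$ and of its right sibling $u'$. If $Q_u\ne0$, then $a_u<3\delta$, and hence $W_{u'}=0$. This proves the first claim of (1). The second follows because distinct nodes that share a block have distinct parents.

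The variable $a_w$ enters the recursion only through $V_w$ and through $\chi_3(a_w)$ at the parent of $w$. The coefficient of $V_w$ in $V$ is $W_w$, and that of $\chi_3(a_w)$ is a nonnegative multiple of $W_w$. When we differentiate (15), the terms with $\chi_1'$ and $\chi_2'$ are nonnegative, because the bracket is at most $H_w$. The remaining terms give (2). □

**Proposition 7.2.** *Suppose that $a_{\rm root}(x)\le4\delta$, and that $\omega_w\ge1$ for every leaf with $W_w(x)=1$. Then $\|\nabla_x\Phi(x,\omega)\|\ge1/20$.*

**Proof.** Let $w$ be a node of lowest level with $W_w=1$ and $a_w\le4\delta$. We claim that

$$\chi_1(a_w)+(1-\chi_2(a_w))P_w\ge1.$$

This is clear if $a_w\ge2\delta$. Otherwise $\chi_2(a_w)=0$ and $Q_w=1$. If $w$ is a leaf, then $P_w\ge1$ by hypothesis. If not, its left child has weight $1$, and so $\chi_3(a_u)=1$ by the choice of $w$. The same argument then applies to the right child, if there is one. Thus $P_w=1$, and the claim holds.

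We now omit the subscript $w$ from $a,r,v$. We have $\nabla_{x_w}a=\ell_w^{-1}\sqrt{1-\|r\|^2}\,(v-ar)$. By Proposition 7.1, the gradient of $\Phi$ with respect to the block $x_w$ is

$$g=r-\mu(v-ar)\qquad\text{for some }\mu\ge\sqrt{1-\|r\|^2}.$$

Note that $\|v-ar\|=\|(\mathrm{Id}-rr^T)v\|\le2$. If $\mu\le1/4$, then $\|g\|\ge\sqrt{15}/4-1/2>1/20$. If $\mu>1/4$, then

$$-\langle g,v\rangle=\mu(\|v\|^2-a^2)-a\ge\tfrac14(1-a^2)-a\ge\tfrac1{10},$$

where the last inequality holds on $[-2,1/8]$ by concavity. Hence $\|g\|\ge1/20$. □

**Proposition 7.3.** *The weights $W_w$ and $Q_w$ have size $1$ at scale $\ell_w$, and all derivatives of a weight vanish where the weight does. Moreover,*

$$\|\nabla\Phi(\cdot,0)\|\le C(I+T^{1-\gamma}),\qquad[\nabla\Phi(\cdot,0)]_\nu\le C\eta^{-\nu}.$$

**Proof.** A weight at level $j$ is a product of factors $1-\chi_2(a_u)$ and $\chi_3(a_u)$. They lie in $[0,1]$, and at most two come from each level $i\ge j$. Since $\sum_{i\ge j}\ell_i^{-1}\le C\ell_j^{-1}$, the product rule gives the size. Each factor vanishes to infinite order wherever it vanishes.

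By Proposition 7.1, at most two nodes of a level contribute to (16), or to its derivatives, at any point. For $\omega=0$, the sum over level $j$ therefore has size $\lambda2^j$ at scale $\ell_j$. By the choice of $\gamma$,

$$\sum_j\lambda2^j\ell_j^{-1}\le C(I+T^{1-\gamma}),\qquad\sum_j\lambda2^j\ell_j^{-1-\nu}\le C\eta^{-\nu}.$$

A term of $\Pi$ at level $j$ has the gradient $\rho(y/\ell_j)$. It is bounded by $1$ and has Hölder constant at most $C\ell_j^{-\nu}$. Since $\ell_j\le\lambda2^j$, the same two sums bound these terms. □

### 7.2. Two simulation models

For each leaf $w$, we choose vectors $\xi_{w,0},\dots,\xi_{w,N-1}\in\mathbb R^d$ with mean $v_w$. For $A\ge1$, we call the data *$A$-admissible* if all $\|v_w\|\in[1,2]$ and all $\|\xi_{w,i}\|\le A$.

Fix a $C^\infty$ function $\psi$ with compact support in $(0,1)$ and integral $1$. The signal

$$\xi_w(t)\triangleq\sum_{i=0}^{N-1}\psi(Nt-i)\,\xi_{w,i}$$

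is supported in $(0,1)$, has integral $v_w$, and has size $A$ at scale $\lambda$.

Let $\sigma\triangleq40\tau$. Both models have a clock $\theta$ with $\dot\theta=1$ and a meter $E$, and in both $F(z)=E$.

**Model I.** Here $I=0$, $z=(\theta,E)$, and

$$\dot E=\sigma\Phi(x,0)-\sigma\lambda\sum_{w\text{ leaf}}Q_w(x)\big(\langle\xi_w(\theta),r_w(x)\rangle+2\big).\tag{18}$$

**Model II.** Here $I\ge1$ and $z=(\theta,\zeta,E)$ with $\zeta\in\mathbb R^d$. For a leaf $w$, let $\hat Q_w$ be the weight $Q$ of its ancestor at level $0$. We set

$$\dot\zeta=2\eta\sum_{w\text{ leaf}}\hat Q_w(x)\,\xi_w(2\theta),\tag{19a}$$

$$\dot E=\sigma\Phi(x,\omega(\zeta)),\qquad\omega_w(\zeta)\triangleq2\chi_1\big(\langle v_w,\rho(\zeta/\eta)\rangle\big).\tag{19b}$$

In Model I, the slope at a leaf emerges only as a time average. In Model II, the signal is accumulated in a state of size $\eta$, and the slope appears only when that state points in the right direction.

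For a small constant $c_0\in(0,1)$, we choose $J$ so that $c_0/2<\sigma\lambda T\le c_0$. We require

$$\sigma A\le c_0\lambda^\nu\qquad\text{in Model I},\tag{20a}$$

$$\sigma\le c_0\eta^\nu\quad\text{and}\quad\eta A\le c_0\lambda^{1+\nu}\qquad\text{in Model II}.\tag{20b}$$

**Proposition 7.4.** *Let $c_0$, and then $\tau$, be sufficiently small. Suppose that the data are $A$-admissible and that (20) holds. Then the model satisfies Assumption 3.1, and $\|\nabla f(x)\|>\tau$ whenever $a_{\rm root}(x)\le4\delta$.*

**Proof.** The constants $C$ in this proof do not depend on $c_0$. In both models, $\sigma\le c_0\eta^\nu$. Hence $2^I\le\sigma^{-1/\nu}$ and $T\le\sigma^{-1-1/\nu}$. Since $(1-\gamma)(1+1/\nu)<1$, the quantity $\sigma(I+T^{1-\gamma})$ tends to zero with $\tau$. By Proposition 7.3, the gradient of $\sigma\Phi(\cdot,0)$ has norm and Hölder constant at most $Cc_0$.

Each sum over leaves has at most one contributing term at any point. Therefore:

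- the second term of (18) has size $\sigma\lambda A$ at scale $\lambda$;
- the right-hand side of (19a) has size $\eta A$ at scale $\lambda$;
- $\sigma\Phi(x,\omega(\zeta))-\sigma\Phi(x,0)$ has size $\sigma\eta$ at scale $\eta$.

By (20), each of these has size at most $c_0\ell^{1+\nu}$ at its scale $\ell\le1$. Its value, its derivative and the Hölder constant of its derivative are thus at most $Cc_0$. This proves (3).

Since $\Phi$ is affine in $\omega$, we have $f(x)=\sigma\Phi(x,\bar\omega(x))$. Here $\bar\omega_w=1$ in Model I, and $\bar\omega_w(x)=\int_0^1\omega_w(\zeta(x,t))\,dt$ in Model II. In both cases $\sigma\Pi-Cc_0\le f\le\sigma\Pi$. As $\Pi\ge\Pi(0)=0$, item (2) of Assumption 3.1 holds. If $f(x)\le f(0)+1$, then $\sigma\Pi(x)\le1+Cc_0$, and so $\|h(x,0)\|\le\sqrt2+Cc_0\le K$. This is item (3).

In Model I, the gradient bound follows directly from Proposition 7.2. In Model II, let $w$ be a leaf with $W_w(x)=1$. Then $\hat Q_w(x)=1$, and the other $\hat Q_{w'}(x)$ vanish by Proposition 7.1. Hence $\zeta(x,t)=\eta v_w$ for $t\ge1/2$. Since $\langle v_w,\rho(v_w)\rangle\ge1/\sqrt2>2\delta$, we obtain $\bar\omega_w(x)\ge1$. Thus Proposition 7.2 applies with $\omega=\bar\omega(x)$.

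It remains to account for the dependence of $\bar\omega$ on $x$. By (19a), $\|\partial\zeta/\partial x\|\le C\eta A/\lambda$, and so $\|\nabla\bar\omega_w\|\le CA/\lambda$. By (17), $\sum_w|\partial\Phi/\partial\omega_w|\le4\eta$. Therefore

$$\|\nabla f(x)\|\ge\sigma\big(\tfrac1{20}-C\eta A/\lambda\big)\ge\sigma\big(\tfrac1{20}-Cc_0\big)>\tau.\qquad\square$$

### 7.3. Number of evaluations

We order the nodes recursively: first the left subtree, then the right subtree, then the node itself. We denote this order by $\prec$. The root comes last.

Let $k$ be a leaf. A point $(x,z)$ is *$k$-blind* if, for all $w\succeq k$, we have $a_w(x)<\delta$ and, in Model II, also $\langle v_w,\rho(\zeta/\eta)\rangle<\delta$. Let $h^k$ be obtained from the formula for $h$ by replacing all $\chi_i(a_w)$ and $\omega_w(\zeta)$ with $w\succeq k$ by zero.

**Proposition 7.5.** *In a neighborhood of a $k$-blind point, $h=h^k$. In a neighborhood of any point, $h^k$ is determined by the data of the nodes $w\prec k$ and by at most one vector $\xi_{k,i}$, whose index depends only on the point.*

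**Proof.** The first claim holds because blindness is an open condition. For the second, we make the replacements and consider a node $w\succ k$. Its immediate predecessor $u$ satisfies $u\succeq k$, so $\chi_3(a_u)$ has been replaced by zero.

If $w$ is not a leaf, then $u$ is its last child, and so $P_w=0$ and $B_w=0$. If $w$ is a leaf, then it lies in the subtree of the right sibling of $u$. That sibling has weight zero and level at least $0$. Hence $W_w$, $Q_w$ and, in Model II, $\hat Q_w$ all vanish.

The remaining weights, and the $B_w$ with $w\prec k$, involve only data of nodes before $k$. The node $k$ contributes nothing to $\Phi(\cdot,0)$, and nothing to (19b). Its data thus enter only through the signal $\xi_k$ in (18) or (19a). Near any time, this signal involves at most one $\xi_{k,i}$. □

**Theorem 7.6 (Lower bounds).** *For all sufficiently small $\tau$,*

$$\mathcal W_{\rm det}(\tau)\ge c\,\tau^{-1-2/\nu},\qquad\mathcal W_{\rm ran}(\tau)\ge c\,\tau^{-1-2/\kappa}.$$

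*The bounds hold for $C^\infty$ models with linear $F$ and $n=O(\log^2(1/\tau))$, even if an evaluation returns the derivatives of all orders. One can take $m=2$, except in the randomized bound for $\nu<1/2$, where $m=O(\log(1/\tau))$.*

**Proof.** We use three choices of parameters.

(a) For deterministic algorithms, take Model I with $A=4$ and the largest $N$ that satisfies (20a). Then $N$ is of order $\tau^{-1/\nu}$.

(b) For randomized algorithms and $\nu\ge1/2$, take Model I with $A=2\sqrt N$ and the largest $N$ that satisfies (20a). Then $N$ is of order $\tau^{-1/(\nu+1/2)}$.

(c) For randomized algorithms and $\nu<1/2$, take Model II with $A=2\sqrt N$. Let $\eta_0=(\sigma/c_0)^{1/\nu}$, and let $N$ be the largest integer with $4\eta_0N^{\nu+3/2}\le c_0$. Choose $I$ so that $\eta_0\le\eta<2\eta_0$. Then $I\ge1$, (20b) holds, and $N$ is of order $\tau^{-1/(\nu(\nu+3/2))}$.

Let $q\triangleq\lfloor\delta^2N/16\rfloor$. Since $qT\ge cN^2/\tau$, it suffices to show that fewer than $qT$ evaluations are not enough.

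*A simulated run.* Take an algorithm that makes fewer than $qT$ evaluations. We extend its rules arbitrarily to all possible answers, pad it with further evaluations, and regard its output as query number $qT$, with $z=0$. We divide the queries into $T$ phases of length $q$, labeled by the leaves in the order $\prec$. In the simulated run, the queries of phase $k$ are answered from $h^k$.

By Proposition 7.5, an answer in phase $k$ requires only the data of the nodes $w\prec k$ and at most one $\xi_{k,i}$. We *expose* exactly one new $\xi_{k,i}$ after each query. This is the required vector if it is new, and otherwise the unexposed vector of least index.

Let $\mathbf G$ be the event that the data are $A$-admissible and that, for each leaf $k$, all queries of phase $k$ are $k$-blind. On $\mathbf G$, induction over the queries shows that the simulated run is the true run. Its output then has $a_{\rm root}<\delta$, and the algorithm fails by Proposition 7.4. We will choose random data with $\mathbb P(\mathbf G)\ge3/4$.

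Let $g$ be a centered Gaussian vector in $\mathbb R^d$ with covariance $(2/d)\,\mathrm{Id}$. For every fixed $e$ with $\|e\|\le1$, the standard Gaussian tail bounds give

$$\mathbb P(\|g\|\notin[1,2])\le2\exp(-cd),\qquad\mathbb P(\langle g,e\rangle\ge\delta/2)\le\exp(-cd).\tag{21}$$

*Data in case (a).* Let the $v_w$ be independent copies of $g$. Each $\xi_{k,i}$ is set to zero when it is exposed. At the end of phase $k$, the other $N-q$ vectors are set to $Nv_k/(N-q)$. The mean is then $v_k$, and the norms are at most $2\|v_k\|$. Each query of phase $k$ is independent of all $v_w$ with $w\succeq k$. By (21), each of the conditions that define $\mathbf G$ fails with probability at most $2\exp(-cd)$.

*Data in cases (b) and (c).* Let all $\xi_{w,i}/\sqrt N$, and the $v_w$ of the nodes that are not leaves, be independent copies of $g$. Then every $v_w$ has the law of $g$. A query of phase $k$ is independent of $v_w$ for $w\succ k$. Thus (21) covers admissibility and the blindness conditions for $w\succ k$.

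For $w=k$, consider a query that follows $i<q$ exposures in phase $k$. The index of each exposed vector is determined by the seed, the data of earlier nodes, and the earlier exposures. Hence the exposed vectors, listed in order, are independent with their original law. Conditionally on this information, so are the unexposed vectors.

It follows that $v_k=v'+v''$, where the exposed part $v'$ has the law of $\sqrt{i/N}\,g$. The remainder $v''$ has the law of $\sqrt{1-i/N}\,g$ and is independent of the query. Let $e$ be $r_k(x)$ or $\rho(\zeta/\eta)$ at the query. By (21), outside an event of probability at most $3\exp(-cd)$,

$$\|v'\|\le2\sqrt{q/N}\le\delta/2\qquad\text{and}\qquad\langle v'',e\rangle<\delta/2,$$

and so $\langle v_k,e\rangle<\delta$.

*Conclusion.* The tree has at most $(I+2)T$ nodes. The number of conditions in $\mathbf G$ is therefore bounded by a power of $1/\tau$, independently of $d$. For $d=\lceil C\log(1/\tau)\rceil$, the union bound gives $\mathbb P(\mathbf G)\ge3/4$. Since $I+J=O(\log(1/\tau))$, the dimensions are as stated.

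In case (a), any outcome in $\mathbf G$ is a problem on which the algorithm fails. In cases (b) and (c), the data are independent of the seed. Suppose that the algorithm succeeds with probability at least $1/2$ on every problem. Then, with probability at least $3/8$, the data are admissible and the true run succeeds. This event is disjoint from $\mathbf G$, which is a contradiction. □

This completes the proof of Theorem 3.3.

## 8. Conclusion

Under Assumption 3.1, and in the worst case over all dimensions, no deterministic coupling of solver and optimizer improves on a fixed precision adjoint method by more than a constant factor. In the dimensions of our hard models, even fixed precision coordinate search is within a polylogarithmic factor of the best deterministic algorithm. In this setting, the savings observed in [15] cannot be strengthened to a better deterministic exponent.

Randomization does improve the exponent, from $3$ to $7/3$ for Lipschitz Jacobians and from $7$ to $47/11$ for Hölder exponent $1/3$. These values are optimal. Below $\nu=1/2$, the optimal exponent is set by the accuracy with which the state must be tracked.

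Our hard models belong to the stated smoothness classes, but they are not physical building models, and the bounds do not limit the savings on an individual problem. We have not determined the work for a fixed small number of design parameters, nor the logarithmic factor at $\nu=1/2$.
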